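# Soundness of Similarity Networks: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An expert who cannot draw a Bayesian network, or *knowledge map*, for sixty diseases may have no trouble drawing one for two. The *similarity network* of Heckerman (1991) turns this observation into a method. The expert links similar hypotheses in a connected graph. For each linked pair, the expert draws a local map, leaving out every variable that would not be connected to the hypothesis node. The union of the local maps then serves as the map for the whole domain.

The method rests on Heckerman's soundness theorem (his Theorem 3.7). For strictly positive distributions, the union of correct local maps is correct, and the union of minimal local maps is minimal. The difficulty lies in the omitted variables. When a local map drops two variables, it also drops any arc between them, and we must show that another local map supplies each such arc that the union needs.

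In this paper, we locate that other map in one step. *If the conditional table of a variable is not the same under all hypotheses, then each version of the table meets a different version across some edge, and the local map for that edge must show everything on which the version depends.* Together with one standard lemma, which we also prove, this observation gives the theorem.

### 1.1 Historical Background and Contributions

The only earlier proof of the full theorem that we know is Heckerman's. After developing several properties of knowledge maps, he introduces two auxiliary representations, the hypothesis-specific and comprehensive networks, and proves a soundness theorem for each by case analysis (his Appendices B.2 and B.3). He then shows that every consistent minimal comprehensive network arises from a hypothesis-specific one, and derives constraints on its arcs (his Section 3.5). Finally, he propagates arcs along the similarity graph to identify two global maps, and reduces the nonminimal case to the minimal one (his Section 3.6).

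The closest later work is that of Geiger and Heckerman (1991, Theorem 2; 1993, Theorem 4; see also 1996). They expand the distribution by the chain rule, and carry each factor along a path of hypotheses until they reach a local map that contains its variable. They conclude, without assuming strict positivity, that the local maps determine the probabilities needed for diagnosis. These two theorems do not address the graph union or its minimality, although the path argument can be adapted to the independence half of soundness. We owe to this work the idea of comparing chain-rule factors across an edge.

Reading arcs from the arguments on which a table depends is also a familiar idea; see Boutilier et al. (1996). For structural causal models, Rabel et al. (2024) show that the pooled graph is the union of suitably defined context-specific graphs, and that parents can vary among those graphs only at children of the context variable. Their graphs omit no variables. Our Lemma 3.1 combines standard facts about ordered factorizations (Verma and Pearl, 1988; Pearl, 1988) and disconnected components (Geiger and Heckerman, 1990).

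Our contribution is the argument of Section 3.3. It selects an edge by looking at where a table changes, and so has nothing to carry along a path. It needs no auxiliary network and no theory of consistency, it treats ordinary and comprehensive networks together, and it obtains minimality from a chain of two inclusions.

### 1.2 Overview

In Section 2, we illustrate the idea. In Section 3, we state and prove all four parts of the theorem, relying on no outside result. The main part, soundness for ordinary networks, is proved entirely in Sections 3.2 and 3.3. In Section 4, we note some consequences.

## 2 The Argument: A Simple Example

Suppose that the similarity graph is the chain $h_1$–$h_2$–$h_3$, and that there are two binary findings, $x$ and $y$. Let $x$ be a fair coin under every hypothesis, and let $y$ be present with the following probabilities.

| | $h_1$ | $h_2$ | $h_3$ |
|---|---|---|---|
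| $x$ absent | 0.2 | 0.2 | 0.5 |
| $x$ present | 0.8 | 0.8 | 0.5 |

The local map for $\{h_1,h_2\}$ contains neither finding, so it loses the dependence of $y$ on $x$. The column that exhibits this dependence, however, meets a different column across the edge $\{h_2,h_3\}$. Because the columns differ, the local map for that edge has an arc from the hypothesis node to $y$. Because the map contains $y$, it must also contain the arc $x\to y$.

## 3 Theory of Soundness

### 3.1 Definitions

All sets of variables are finite, and each variable has finitely many instances. An equation between probabilities is asserted for all instances of its variables. In a directed acyclic graph, $C(y)$ denotes the parents of $y$, and $\bar S(y)$ denotes the nodes other than $y$ that no directed path from $y$ reaches.

**Definition 3.1** *Let $q$ be a strictly positive distribution on variables $U$. A* **map** *is a directed acyclic graph $L$ whose node set $V$ is a subset of $U$. We say that $q$* **satisfies** *$L$ if*

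$$q(y\mid \bar S(y))=q(y\mid C(y))\quad\text{for all } y\in V \tag{3.1.1}$$

$$q(U)=q(V)\,q(U\setminus V) \tag{3.1.2}$$

*The map is* **minimal** *for $q$ if, in addition, $q$ satisfies no map obtained from $L$ by deleting one arc.*

Equation 3.1.1 is the usual meaning of a knowledge map. Equation 3.1.2 says what it means to omit variables, and is vacuous when $V=U$.

Now let $p$ be a strictly positive distribution on $\{h\}\cup Y$. The instances $h_1,\dots,h_n$ of $h$, where $n\ge2$, are the *hypotheses*. A *similarity graph* is a connected undirected graph on the hypotheses. For an edge $e$, we write $p_e$ for $p$ conditioned on $h\in e$, with $h$ restricted to the two instances in $e$. Thus, $p_e$ is also strictly positive.

**Definition 3.2** *A* **similarity network** *assigns to each edge $e$ of a similarity graph a* **local map** *$L_e$ that contains $h$ and has no arc into $h$. The union $G$ of the local maps, called the* **global map**, *must be acyclic. The network is* **comprehensive** *if each $L_e$ contains all the variables, and* **ordinary** *if each $L_e$ is connected when directions are ignored. It is satisfied by $p$ if each $p_e$ satisfies $L_e$, and is minimal if each $L_e$ is minimal for $p_e$.*

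The next definition is needed only for part a of the theorem.

**Definition 3.3** *A* **hypothesis-specific network** *assigns to each node $h_i$ of a similarity graph a map $H_i$ with node set $Y$ and parent sets $C^i(y)$, such that the union of these maps is acyclic. For each edge $\{h_i,h_j\}$ and each $y$ with $C^i(y)=C^j(y)$, it also declares the distributions $p(y\mid C^i(y),h_i)$ and $p(y\mid C^j(y),h_j)$ to be either equal or unequal (at some instance). It is satisfied by $p$ if the declarations are true and each $p(\,\cdot\mid h_i)$ satisfies $H_i$. It is minimal if, in addition, each $H_i$ is minimal.*

**Theorem 3.1 (Soundness; Heckerman, 1991)** *Consider the following constructions.*

*a. From a hypothesis-specific network, form a comprehensive network. For $e=\{h_i,h_j\}$, let $L_e$ consist of $H_i\cup H_j$, the node $h$, and an arc $h\to y$ for each $y$ such that $C^i(y)\ne C^j(y)$ or the declaration for $y$ is "unequal."*

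*b. From a comprehensive network, form its global map.*

*c. From a comprehensive network, form an ordinary network by keeping only the connected component of $h$ in each local map.*

*d. From an ordinary network, form its global map.*

*In each case, a strictly positive distribution that satisfies the input also satisfies the output. If the input is minimal for that distribution, then so is the output.*

Part d is the main result. Heckerman regards a distribution as satisfying an ordinary network when it satisfies a comprehensive network that yields the ordinary one by construction c. By part c, such a distribution satisfies the ordinary network in our sense. Also, since Equation 3.1.2 does not involve arcs, our notion of a minimal map agrees with his. Our part d therefore includes his statement.

### 3.2 Soundness: A Preliminary Result

Fix a total order on $U$ and a strictly positive distribution $q$. Let $B(y)$ be the set of variables before $y$. The *table* of $y$ is

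$$t_y=q(y\mid B(y))$$

By positivity, it is defined at every instance of $B(y)$. We say that $t_y$ *depends on* $x\in B(y)$ if two instances of $B(y)$ that differ only at $x$ give different distributions for $y$. Let $D(q)$ be the graph on $U$ that has an arc $x\to y$ exactly when $t_y$ depends on $x$.

We use two elementary facts. First, $t_y$ is determined by the parents of $y$ in $D(q)$, because we can change the other members of $B(y)$ one at a time without effect. Second, if $q(y\mid Z)$ is determined by a subset $X$ of $Z$, then $q(y\mid W)=q(y\mid Z)$ whenever $X\subseteq W\subseteq Z$, by *averaging* over $Z\setminus W$.

**Lemma 3.1** *Let $L$ be a map with node set $V$ whose arcs point forward in the order. Then $q$ satisfies $L$ if and only if $L$ contains every arc of $D(q)$ that has an end in $V$. In that case, $L$ is minimal if and only if $L\subseteq D(q)$.*

**Proof** (only if): By Equation 3.1.2, for $y\notin V$ we have $t_y=q(y\mid B(y)\setminus V)$. For $y\in V$, we have

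$$t_y=q(y\mid B(y)\cap V)=q(y\mid C(y))$$

where the second equality follows from Equation 3.1.1 by averaging, since $C(y)\subseteq B(y)\cap V\subseteq\bar S(y)$. Thus, if an arc $x\to y$ of $D(q)$ has an end in $V$, then $y\in V$ and $x\in C(y)$.

**Proof** (if): Call a set $W$ *closed* if it contains the parents in $D(q)$ of each of its members. Start from the chain rule $q(U)=\prod_{w\in U}t_w$, and sum out the variables outside a closed set $W$, from last to first. At its turn, each such variable occurs only in its own table, which sums to 1. Hence

$$q(W)=\prod_{w\in W}t_w \tag{3.2.3}$$

Every arc of $D(q)$ with an end in $V$ is an arc of $L$, and so has both ends in $V$. Therefore, $V$ and $U\setminus V$ are closed, and Equation 3.1.2 follows. For $y\in V$, the sets $\bar S(y)$ and $\bar S(y)\cup\{y\}$ contain the parents in $L$ of their members, so they too are closed. Applying Equation 3.2.3 to both and dividing, we obtain $q(y\mid\bar S(y))=t_y$. This table is determined by $C(y)$, so averaging gives Equation 3.1.1.

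**Proof** (minimality): By the criterion just proved, $q$ still satisfies $L$ after the deletion of an arc exactly when that arc is not in $D(q)$. □

### 3.3 Soundness: The Global Map

We now prove parts b and d together. The argument applies to any similarity network.

**Proof of Theorem 3.1(b, d):** Order the variables so that $h$ is first and the arcs of $G$ point forward. Write $D=D(p)$ and $D_e=D(p_e)$. For $y\ne h$, let the *slice* $t_y^i$ be the table of $y$ under $p$, with $h$ fixed at $h_i$.

For $e=\{h_i,h_j\}$, the table of $y$ under $p_e$ consists of the two slices $t_y^i$ and $t_y^j$, because $h\in B(y)$. Hence $D_e\subseteq D$, and

$$\begin{aligned}
h\to y\in D_e &\iff t_y^i\ne t_y^j\\
x\to y\in D_e &\iff t_y^i\text{ or }t_y^j\text{ depends on }x\qquad(x\ne h)
\end{aligned}\tag{3.3.4}$$

Since $p_e$ satisfies $L_e$, Lemma 3.1 tells us that

$$L_e\text{ contains every arc of }D_e\text{ that has an end in }L_e \tag{3.3.5}$$

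By the same lemma, it suffices to show that each arc $x\to y$ of $D$ with an end in $G$ lies in some $L_e$. There are two cases.

i. *The slices of $y$ are all equal.* Then $x\ne h$, and every slice depends on $x$, so $x\to y$ lies in every $D_e$. Some $L_e$ contains $x$ or $y$. By (3.3.5), it contains the arc.

ii. *The slices of $y$ are not all equal.* Choose a slice $s$; if $x\ne h$, choose one that depends on $x$. The hypotheses whose slice equals $s$ form a nonempty proper subset of the connected similarity graph, so some edge $e$ has exactly one end in this subset. By (3.3.4), $D_e$ contains both $h\to y$ and $x\to y$. Since $h$ is in $L_e$, (3.3.5) puts the first arc in $L_e$. Then $y$ is in $L_e$, and (3.3.5) puts the second arc there as well.

Thus, $p$ satisfies $G$. If the network is minimal, then $L_e\subseteq D_e\subseteq D$ for every $e$. So $G\subseteq D$, and $G$ is minimal by Lemma 3.1. □

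### 3.4 Soundness: The Remaining Constructions

Parts a and c played no role in Section 3.3. We prove them with the same notation, to complete the theorem.

**Proof of Theorem 3.1(c):** Order the variables as in Section 3.3 for the comprehensive network. Since $L_e$ contains all the variables, Lemma 3.1 gives $D_e\subseteq L_e$, with equality in the minimal case. The component of $h$ contains every arc of $L_e$ that has an end in that component, and hence every such arc of $D_e$. In the minimal case, the component also lies within $D_e$. Both claims follow from Lemma 3.1. □

**Proof of Theorem 3.1(a):** Order the variables so that $h$ is first and the arcs of all the $H_i$ point forward. The arcs of the constructed maps $L_e$ then point forward too. The tables of $p(\,\cdot\mid h_i)$ are the slices $t_y^i$. By Lemma 3.1, $C^i(y)$ contains the variables on which $t_y^i$ depends, and in the minimal case it contains no others. By averaging, $t_y^i=p(y\mid C^i(y),h_i)$.

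Let $e=\{h_i,h_j\}$. By (3.3.4), $H_i\cup H_j$ contains the arcs of $D_e$ within $Y$, and in the minimal case it contains no others. Now consider an arc $h\to y$. If $C^i(y)=C^j(y)$, the declaration places this arc in $L_e$ exactly when $t_y^i\ne t_y^j$, that is, exactly when the arc is in $D_e$. If $C^i(y)\ne C^j(y)$, the arc is in $L_e$. In the minimal case, the two slices then depend on different sets of variables, so they differ, and the arc is in $D_e$ as well.

Hence $D_e\subseteq L_e$, with equality in the minimal case, and Lemma 3.1 completes the proof. □

## 4 Conclusions

The argument of Section 3.3 yields three further facts without additional work.

- *Exhaustiveness.* Equation 3.1.2 for $G$ says that the variables absent from every local map are jointly independent of those in $G$. No absent variable can therefore bear on $h$, whatever else is observed. This recovers Heckerman's Theorem 3.14 for strictly positive distributions and the local maps considered here.
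- *Agreement of the global maps.* For a minimal comprehensive network, the global map is $D$. The global map of the associated ordinary network is connected, lies in $D$, and contains every arc of $D$ that touches it. It is therefore the component of $h$ in $D$. This is Heckerman's Theorem 3.11, in which nodes disconnected from $h$ are disregarded.
- *Hypergraphs.* Heckerman (1991, Section 6.1.1) remarks that soundness extends to local maps for more than two hypotheses. In case ii, we need only take a hyperedge with members both inside and outside the chosen subset. A connected hypergraph always has one.

We have not treated Heckerman's algorithm for testing consistency, which is a separate result. Strict positivity is assumed here as in the original theorem, and his Figure 3.4(c) shows that it cannot simply be dropped. In our proof, its role is to make every table defined at all instances of its arguments.
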